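# An Internal Model Principle for Networks of Linear Time-Invariant Agents with Asynchronous Aperiodic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents observes a linear system without decaying modes, and each agent must track its own linear function of the state. Each agent samples its sensor and its neighbors on its own aperiodic clock. We determine which agents must contain a model of the system, and of which part of it, when the agents are finite-dimensional linear systems with constant flow and jump matrices. Every internally stable solution contains a family of partial models that passes one observability test. Conversely, on a strongly connected graph, every family that passes the test can be completed to a solution by stable filters. The sampling bound of this design depends only on individual neighborhoods, and it can be arbitrarily large when the sensor kernels are invariant. For diagonalizable systems, the test is already necessary under arbitrarily small jitter around a common periodic clock. For simple eigenvalues and invariant sensor kernels, the least total model order is a sum of Steiner numbers of undirected graphs.

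## I. Introduction

In distributed estimation and tracking, a group of agents $\mathcal V=\{1,\dots,N\}$ follows the motion of a linear system

$$\dot x(t)=Ax(t),\qquad x(t)\in\mathbb R^n. \tag{1}$$

Agent $i$ has to reproduce a reference $Y_ix(t)$, but measures only

$$y_i(t)=C_ix(t). \tag{2}$$

The missing information must come from its neighbors.

The usual solution gives every agent a copy of (1). Su and Huang [1] used this construction for cooperative output regulation, and it was extended to jointly observable systems in [2]–[5]. Observers of reduced order and functional observers were designed in [6] and [7]. Intermittent, event-triggered and randomly activated communication were treated in [8]–[10]. Wang, Pan and Guay [11] posed the Jointly Observable Tracking Problem under aperiodic sampling. Their solution uses $N$ full copies of (1) and a sampling sequence shared by all agents, with a sampling bound that depends on the whole graph. These works show that particular architectures are sufficient.

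Necessity is the subject of the internal model principle of Francis and Wonham [12]. Wieland, Sepulchre and Allgöwer [13] proved a version for synchronizing networks, and the effect of network perturbations on agreement is studied in [14]. Sampled-data tracking without ripple requires a continuous-time internal model [15], [16]. A principle for periodically jumping systems is given in [17]. These results constrain a system whose own output is regulated. To our knowledge, none determines what an agent must contain when it only passes information on.

Independent clocks make this question substantial. A relay stores a sample, and the next agent reads it after an unknown time. The relay can keep the sample current by running a model. Alternatively, it can store the difference of two signals that ought to agree, since a zero does not become outdated. We prove that, for linear agents with constant coefficients, these two mechanisms determine exactly where models are needed. The contributions are as follows.

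1. For any $A$ without decaying modes and any strongly connected graph, we characterize the possible allocations of internal models, including multiplicities and Jordan structure (Theorem 1). The accompanying design has only local restrictions on the sampling bound.
2. For diagonalizable $A$, arbitrarily small jitter forces the same models as complete asynchrony (Theorem 2). Without diagonalizability, it still forces a group's boundary to model whatever the group must track but cannot observe (Corollary 1).
3. For sensors with invariant kernels, we obtain a Steiner tree formula when the eigenvalues are simple (Corollary 2). We also obtain an exact cut condition when $A$ is diagonalizable and a single agent tracks the whole state (Corollary 3).

The proofs use parity relations [18] and subspaces invariant under both flows and jumps [19]. The graph conditions are reminiscent of clock synchronization, where unknown delays limit accuracy [20] and a shared event removes part of the uncertainty [21].

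Section II formulates the problem. Section III contains the results and their proofs, Section IV gives examples, and Section V concludes.

**Notation.** The spectrum of $F$ is $\sigma(F)$. The symbols $\operatorname{col}$ and $\operatorname{diag}$ denote stacked and block diagonal matrices, and empty matrices are allowed. Convolution on $[0,\infty)$ is denoted by $*$. Diagonalizability is over $\mathbb C$.

We write $S\preceq F$, and say that $F$ *contains* $S$, if $F\Gamma=\Gamma S$ for some injective $\Gamma$. This relation is transitive. It also holds if $QF=SQ$ for some surjective $Q$, because every square matrix is similar to its transpose.

## II. Problem Formulation and Assumptions

### A. Agents' dynamics

Agent $i$ has a state $z_i$ of any finite dimension and sampling instants $0<t^i_1<t^i_2<\cdots$ tending to infinity. At each of these instants it reads its sensor and the states of a set $\bar{\mathcal N}_i$ of agents, which includes itself:

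$$
\begin{aligned}
\dot z_i&=F_iz_i, && t\ne t^i_k,\\
z_i(t)&=z_i(t^-)+\sum_{j\in\bar{\mathcal N}_i}K_{ij}z_j(t^-)+L_iy_i(t), && t=t^i_k,\\
e_i&=H_iz_i-Y_ix. &&
\end{aligned}\tag{3}
$$

All matrices are constant, and $K_{ij}=0$ for $j\notin\bar{\mathcal N}_i$. The state may include holds, shift registers, filters and a controlled plant. The observer of [11] has this form, with the estimate and the held correction as its state.

### B. Graph theory basics

We say that $i$ *hears* $j$ if $j\in\bar{\mathcal N}_i$. The digraph $\mathcal G$ has an arc from $j$ to $i$ whenever $i$ hears $j\ne i$. The *boundary* $\partial\mathcal L$ of a set $\mathcal L\subseteq\mathcal V$ consists of the agents heard both by a member of $\mathcal L$ and by a nonmember.

### C. Problem formulation

A *schedule* is a choice of all sampling instants. We consider two classes.

- $\mathfrak S(h)$ contains the schedules with $t^i_1\le h$ and $t^i_{k+1}-t^i_k\le h$. This is the sampling model of [11] with a separate clock for each agent.
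- $\mathfrak J(h,\epsilon)$, for $0<\epsilon<h/2$, contains the schedules with $|t^i_k-(k-\frac12)h|\le\epsilon$. This is a common periodic clock with jitter.

**Problem 1.** Given a class of schedules, find a network (3) such that, for every schedule in the class and all initial conditions:

- (P1) $z(t)\to0$ if $x(0)=0$;
- (P2) $e_i(t)\to0$ for all $i\in\mathcal V$.

The *model order* of a network is the number of eigenvalues of $\operatorname{diag}(F_1,\dots,F_N)$ that belong to $\sigma(A)$, counted with multiplicity.

**Definition 1.** A *model family* consists of full row rank matrices $\Pi_i$ and matrices $S_i,\bar H_i$ such that

$$S_i\Pi_i=\Pi_iA,\qquad \bar H_i\Pi_i=Y_i,\qquad i\in\mathcal V. \tag{4}$$

Write $\Pi=\operatorname{col}(\Pi_i)$, $S=\operatorname{diag}(S_i)$ and $\bar H=\operatorname{diag}(\bar H_i)$. Note that $\sigma(S)\subseteq\sigma(A)$.

**Definition 2.** A *check* of agent $i$ is a pair of rows $(\ell,r)$ with $\ell C_i+r\Pi=0$, where the blocks of $r=(r_1,\dots,r_N)$ vanish outside $\bar{\mathcal N}_i$. Let the rows of $[\Lambda_i\ \ R_i]$ be a basis of these checks, and let $R=\operatorname{col}(R_i)$. Denote the unobservable subspace of $(S,R)$ by $\mathcal U$. The family is *jointly verifiable* if $\mathcal U=\{0\}$.

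If each agent $j$ holds an estimate $\eta_j$ of $\Pi_jx$, then at its sampling instants agent $i$ can evaluate

$$\Lambda_iy_i+R_i\eta=R_i\tilde\eta,\qquad \tilde\eta=\eta-\Pi x. \tag{5}$$

For the full family $\Pi_i=I_n$ on a connected graph, joint verifiability is exactly joint observability.

### D. Assumptions and lemmas

**Assumption 1.** All eigenvalues of $A$ have nonnegative real parts.

**Assumption 2.** The graph $\mathcal G$ is strongly connected.

Assumption 1 is customary in output regulation. Assumption 2 is used only for sufficiency.

Fix a model family. Let the rows of $O_i$ be a basis of the row space of the observability matrix of $(S,R_i)$. Then

$$O_iS=S_{oi}O_i,\qquad R_i=R_{oi}O_i,$$

with $(S_{oi},R_{oi})$ observable. Consider the error system of an impulsive observer of the type studied in [22]:

$$\dot q=S_{oi}q,\qquad q(t_k^i)=(I-G_iR_{oi})\,q(t_k^{i\,-}). \tag{6}$$

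We call $h$ *locally admissible* if there are gains $G_i$ and constants $c,\rho_0>0$ such that the transition matrices of (6) from $s$ to $t\ge s$ are bounded by $ce^{-\rho_0(t-s)}$ on $\mathfrak S(h)$. The condition for agent $i$ involves only $C_i$ and the models that it hears.

Call sensor $i$ *invariant* if $\ker C_i$ is $A$-invariant. This includes the leader–follower case $C_i\in\{0,I_n\}$ of [1].

**Lemma 1.** Every sufficiently small $h>0$ is locally admissible. If all sensors are invariant, every $h>0$ is locally admissible.

*Proof.* By observability, there is $P>0$ with $q^T(S_{oi}^TP+PS_{oi})q<0$ for all nonzero $q\in\ker R_{oi}$. The $P$-orthogonal projection onto $\ker R_{oi}$ has the form $I-G_iR_{oi}$ and does not increase $q^TPq$. By compactness, $q^TPq$ decays at a fixed exponential rate for a fixed time after each projection. This proves the first claim.

If $C_iA=A'C_i$ and $(\ell,r)$ is a check, then so is $(\ell A',rS)$. Hence $R_i$ and $O_i$ have the same row space, and $R_{oi}$ is injective. Choose $G_iR_{oi}=I$. $\square$

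The next lemma provides a stable filter that stabilizes using only old data. It is proved in the Appendix.

**Lemma 2.** For every square matrix $S$ and every $D>0$, there is a matrix function $\kappa$ that vanishes on $[0,D]$, satisfies $\int_0^\infty e^t\|\kappa(t)\|dt<\infty$, and has the following property. The solutions of $\dot\theta=S\theta+\kappa*\theta+f$ are

$$\theta(t)=\Psi(t)\theta(0)+(\Psi*f)(t),$$

where $\|\Psi(t)\|\le ce^{-t}$ for some constant $c$.

## III. Main Results

**Theorem 1 (Internal model principle).** Let Assumptions 1 and 2 hold.

1. If a network (3) solves Problem 1 on $\mathfrak S(h)$ for some $h>0$, then there is a jointly verifiable model family with $S_i\preceq F_i$ for all $i$.
2. For every jointly verifiable model family and every locally admissible $h$, there is a solution on $\mathfrak S(h)$ in which $F_i$ is similar to $\operatorname{diag}(S_i,F_i')$ with $\sigma(F_i')\subseteq\{-1\}$. Its convergence is exponential, uniformly over schedules.

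Subsections A and B prove part 2, and Subsection C proves part 1.

### A. Distributed observer design

The agents filter their checks and circulate the filter states. The filter almost ignores recent data, so all agents compute nearly the same correction although their copies have different ages.

**Algorithm 1 (Design parameters).**

1. Choose $G_i$ and $\rho_0$ for (6), and fix $0<\rho<\min\{1,\rho_0\}$.
2. Choose $W_i$ with $\sum_iW_iO_i=I$. This is possible by joint verifiability.
3. Take $\kappa$ from Lemma 2 with $D=Nh$.
4. For a small $\delta\in(0,1]$, choose $\tilde\kappa(t)=C_fe^{A_ft}B_f$ with $\sigma(A_f)=\{-1\}$ and $\int_0^\infty e^{\rho t}\|\kappa-\tilde\kappa\|dt\le\delta$.
5. Choose $\nu\ge1$ with $(h\|S_{oi}+I\|)^\nu/\nu!\le\delta$ for all $i$.
6. For $l\ne i$, let $\pi(i,l)$ be the predecessor of $i$ on a shortest path from $l$ to $i$.

Step 4 is possible because the functions $t^ke^{-(1-\rho)t}$ span a dense subspace of $L^1(0,\infty)$. Indeed, if a bounded function annihilates them, its Laplace transform vanishes to all orders at $1-\rho$, so the function is zero.

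Agent $i$ has states $\eta_i$, $p_{i0},\dots,p_{i\nu}$, $w_i$, and $w_{il}$ for $l\in\mathcal V$. Its output is $\bar H_i\eta_i$. Put

$$\hat q_i=\sum_{k=0}^{\nu}p_{ik},\qquad \mu_i=\sum_{l\in\mathcal V}C_fw_{il},$$

and let $[\mu_i]_i$ be the $i$-th block of $\mu_i$. Between samples,

$$
\begin{aligned}
\dot\eta_i&=S_i\eta_i+[\mu_i]_i,\\
\dot p_{i0}&=-p_{i0}+O_i\mu_i,\\
\dot p_{ik}&=-p_{ik}+(S_{oi}+I)p_{i,k-1},\quad 1\le k\le\nu,\\
\dot w_i&=A_fw_i+B_fW_i\hat q_i,\qquad \dot w_{il}=A_fw_{il}.
\end{aligned}\tag{7}
$$

At its sampling instants, the agent makes the assignments

$$
\begin{aligned}
p_{i0}&\leftarrow\hat q_i+G_i(\Lambda_iy_i+R_i\eta-R_{oi}\hat q_i), & p_{ik}&\leftarrow0\quad(k\ge1),\\
w_{ii}&\leftarrow w_i, & w_{il}&\leftarrow w_{\pi(i,l),l}\quad(l\ne i).
\end{aligned}\tag{8}
$$

This is a network of the form (3). Each flow matrix is block triangular, with diagonal blocks $A_f$, $-I$ and one block $S_i$. It therefore has the structure stated in Theorem 1.

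### B. Convergence analysis

*Proof of Theorem 1, part 2.* By (5), the variables $(\tilde\eta,p,w)$ obey a system that does not involve $x$. Let $\iota$ be the norm of their initial value. On an arbitrary finite horizon, write $\|f\|_\rho=\sup_te^{\rho t}\|f(t)\|$.

The constants $c$ and $c'$ below may change from line to line. Neither depends on the schedule or the horizon, and $c$ is also independent of $\delta$, $\tilde\kappa$ and $\nu$.

Put $\mu=\operatorname{col}([\mu_i]_i)$, $\tilde q_i=\hat q_i-O_i\tilde\eta$, and

$$\theta=\sum_lW_l\hat q_l=\tilde\eta+\sum_lW_l\tilde q_l .$$

Tracing back at most $N$ copying operations gives

$$w_{il}(t)=e^{A_ft}w^0+\int_0^{t'}e^{A_f(t-s)}B_fW_l\hat q_l(s)\,ds, \tag{9}$$

where $\max\{0,t-D\}\le t'\le t$ and $w^0$ is the initial value of some register. Since $\kappa$ vanishes on $[0,D]$, the convolution $(\kappa*W_l\hat q_l)(t)$ also involves only $s\le t'$. Step 4 of the algorithm then gives

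$$\|\mu_i-\kappa*\theta\|_\rho+\|\mu-\kappa*\theta\|_\rho\le c\delta\|\hat q\|_\rho+c'\iota. \tag{10}$$

In particular, $\|\mu_i\|_\rho\le c\|\hat q\|_\rho+c'\iota$.

Let $M_{ik}(\tau)=e^{-\tau}\tau^k(S_{oi}+I)^k/k!$. If $t_*$ is the latest sampling instant of agent $i$, then

$$p_{ik}(t)=M_{ik}(t-t_*)\hat q_i(t_*)+\int_{t_*}^tM_{ik}(t-s)O_i\mu_i(s)\,ds. \tag{11}$$

Before the first sample, take $t_*=0$ and replace the first term by one bounded by $c'\iota$. Step 5 yields $\|p_{i\nu}\|_\rho\le c\delta\|\hat q\|_\rho+c'\iota$.

Sum the equations for $p_{ik}$ and use $\dot{\tilde\eta}=S\tilde\eta+\mu$ to obtain

$$\dot{\tilde q}_i=S_{oi}\tilde q_i+O_i(\mu_i-\mu)-(S_{oi}+I)p_{i\nu}.$$

The jumps of $\tilde q_i$ are those of (6). Since $\rho<\rho_0$,

$$\|\tilde q\|_\rho\le c\delta\|\hat q\|_\rho+c'\iota. \tag{12}$$

Finally, $\dot{\tilde\eta}=S\tilde\eta+\kappa*\tilde\eta+f$, where

$$f=(\mu-\kappa*\theta)+\kappa*\sum_lW_l\tilde q_l .$$

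Lemma 2, (10) and (12) give $\|\tilde\eta\|_\rho\le c\delta\|\hat q\|_\rho+c'\iota$. Hence

$$\|\hat q\|_\rho\le c\|\tilde\eta\|_\rho+\|\tilde q\|_\rho\le c\delta\|\hat q\|_\rho+c'\iota .$$

Choose $\delta$ with $c\delta<1$. Then $\|\hat q\|_\rho$ and $\|\tilde\eta\|_\rho$ are at most $c'\iota$ on every horizon. By (7), (9) and (11), the same holds for all $p$ and $w$. Since $e_i=\bar H_i\tilde\eta_i$, both (P1) and (P2) hold with rate $\rho$. $\square$

### C. Necessity of the internal models

Consider any network (3). Put

$$\zeta=\operatorname{col}(x,z_1,\dots,z_N),\qquad \mathbf F=\operatorname{diag}(A,F_1,\dots,F_N),\qquad e=E\zeta .$$

Let $J_i$ be the jump matrix of $\zeta$ when agent $i$ alone samples. For a row $\phi=(\phi_0,\phi_1,\dots,\phi_N)$,

$$\phi(J_i-I)=(\phi_iL_iC_i,\ \phi_iK_{i1},\dots,\phi_iK_{iN}). \tag{13}$$

Call a $T$-periodic schedule *stable* if it satisfies (P1). The transition matrix of $\zeta$ from $t$ to $t+T$ is then block triangular, with diagonal blocks $e^{AT}$ and a Schur matrix. By Assumption 1, its spectral subspace for the eigenvalues of modulus at least one is a graph $\{\operatorname{col}(x,Z(t)x)\}$. We call this graph the *steady state* at time $t$.

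The matrix $Z$ is $T$-periodic, solutions that start in the steady state remain there, and every solution satisfies $z-Zx\to0$. Spectral decomposition also gives:

> (F) A subspace that is invariant under the transition matrix from $t$ to $t+T$, and projects onto the whole $x$-space, contains the steady state at time $t$.

A *block* is a finite pattern of sampling instants in $(0,T)$, occupying a time slot of length $T$.

**Lemma 3.** Let Assumption 1 hold, and suppose that Problem 1 is solved for all concatenations of blocks from a set $\mathcal B$. Let $Z$ describe the steady state for the repetition of one block of $\mathcal B$. If $z(0)=Z(0)x(0)$, then $e\equiv0$ under every concatenation of blocks from $\mathcal B$.

*Proof.* Suppose not. Then at some time in some finite concatenation, an error component equals $\psi x(0)$ for a row $\psi\ne0$. Call this concatenation the test.

The matrix $e^{AT}$ has no eigenvalue inside the unit circle, so $\psi e^{AkT}\not\to0$. Hence there are a solution $x$ of (1) and $a>0$ with $|\psi x(kT)|\ge2a$ for infinitely many $k$.

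Repeat the chosen block until such a $k$ is reached at which $z(kT)-Z(0)x(kT)$ is small enough to contribute less than $a$ to the tested error. Run the test, and then begin again. On the resulting schedule the error exceeds $a$ at arbitrarily late times, contrary to (P2). $\square$

A *round robin* is a periodic schedule in which the agents sample once per period, at distinct instants, in the cyclic order $1,\dots,N$. It is *nonresonant* if $s\mapsto e^{sT}$ is injective on $\sigma(\mathbf F)$. This excludes only countably many periods $T$.

The next lemma splits identities that hold across the network into identities for individual agents.

**Lemma 4.** Let Assumption 1 hold. Let $\Omega$ be a space of rows that contains the rows of $E$ and satisfies $\Omega\mathbf F\subseteq\Omega$. Suppose that $\Omega$ annihilates, at all times, the steady state of a stable nonresonant round robin. Let the rows of $Q_j$ be a basis of $\{\phi_j:\phi\in\Omega\}$, and define $\bar F_j$ by $Q_jF_j=\bar F_jQ_j$.

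Then there are a model family and injective matrices $\Gamma_j$ such that

$$\bar F_j\Gamma_j=\Gamma_jS_j,\qquad Q_jz_j(t)=\Gamma_j\Pi_jx(t) \tag{14}$$

along all steady-state solutions. In particular, $S_j\preceq F_j$.

*Proof.* Along such a solution, $\phi\zeta=0$ before and after each jump, for all $\phi\in\Omega$. When agent $j$ samples, only $z_j$ changes. Hence $\phi_jz_j$ does not jump. Thus $Q_jz_j$ is continuous and follows the flow $\bar F_j$ for all time.

Put $X_j=Q_jZ_j(0)$, where $Z_j$ is the $j$-th block row of $Z$. Periodicity gives $e^{\bar F_jT}X_j=X_je^{AT}$. By nonresonance, $\mathbf F$ is a polynomial in $e^{\mathbf FT}$. The same polynomial recovers $A$ and $\bar F_j$ from their exponentials. Therefore $\bar F_jX_j=X_jA$, and $Q_jz_j(t)=X_jx(t)$ for all $t$.

Factor $X_j=\Gamma_j\Pi_j$ with $\Gamma_j$ injective and $\Pi_j$ surjective. The kernel of $\Pi_j$ is $A$-invariant, which defines $S_j$ and gives (14). The rows of $H_j$ lie in the row space of $Q_j$, and $H_jz_j=Y_jx$ in steady state. Hence $Y_j=\bar H_j\Pi_j$ for some $\bar H_j$. $\square$

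*Proof of Theorem 1, part 1.* Choose a nonresonant $T\le h/2$, and let $\mathcal B$ contain all blocks in which every agent samples. Their concatenations lie in $\mathfrak S(h)$. Fix a round robin generated by one of them. It is stable by (P1).

Let $\Omega$ be spanned by the rows of all products

$$Ee^{\mathbf F\tau_r}J_{i_r}\cdots e^{\mathbf F\tau_1}J_{i_1}e^{\mathbf F\tau_0},\qquad r\ge0, \tag{15}$$

with arbitrary indices and real $\tau_k$. This space is invariant under $\mathbf F$ and every $J_i$.

If the $\tau_k$ are positive with sum below $T$, then (15) describes the beginning of a block. By Lemma 3 it annihilates the steady state at time $0$. By analyticity this holds for all real $\tau_k$. Invariance now shows that $\Omega$ annihilates the steady state at all times, so Lemma 4 applies.

It remains to prove joint verifiability. By (13) and invariance, $Q_iK_{ij}=\bar K_{ij}Q_j$ for some $\bar K_{ij}$. Thus the variables $\bar z_j=Q_jz_j$ themselves obey a network of the form (3). It satisfies (P1), because the $Q_j$ are surjective. Its steady state (14) has no jumps, so

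$$\sum_{j\in\bar{\mathcal N}_i}\bar K_{ij}\Gamma_j\Pi_j+Q_iL_iC_i=0. \tag{16}$$

The rows of $[\bar K_{i1}\Gamma_1\ \cdots\ \bar K_{iN}\Gamma_N]$ therefore lie in the row space of $R_i$.

For $v\in\mathcal U$, it follows that $\bar z_j(t)=\Gamma_je^{S_jt}v_j$ solves the reduced network with $x=0$. By (P1), $e^{St}v\to0$. Assumption 1 forces $v=0$. $\square$

**Remark 1.** With continuous communication, flow and coupling terms enter a single regulator equation and can offset each other. Here the flow equation in (14) and the coupling equation (16) must hold separately.

### D. Arbitrarily small jitter

The preceding proof lets one agent sample many times in succession. The next result needs no such freedom.

**Theorem 2.** Let Assumption 1 hold, and let a network (3) solve Problem 1 on $\mathfrak J(h,\epsilon)$ for some $0<\epsilon<h/2$. Then there is a model family with

$$S_i\preceq F_i\quad(i\in\mathcal V),\qquad \bar H\,\mathcal U=\{0\}. \tag{17}$$

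If $A$ is diagonalizable, the family can be chosen jointly verifiable.

*Proof.* Agent indices are read modulo $N$. A round robin is in *stage $m$* between the samples of agents $m$ and $m+1$. Let $\Omega_m$ be spanned by the rows of the products (15) with $i_k=m+k$, and put $\Omega=\sum_m\Omega_m$. Then

$$\Omega_m\mathbf F\subseteq\Omega_m,\qquad \Omega_mJ_m\subseteq\Omega_{m-1}. \tag{18}$$

*Step 1: Extracting the models.* Use blocks of length $h$ in which each agent samples once, within $\epsilon$ of the midpoint. Say that a block has type $m$ if its instants are distinct and ordered as $m+1,\dots,m+N$. Let $\mathcal Z_m$ be the steady state at time $0$ for the repetition of one block of type $m$. Let $\mathcal X_m$ be the span of all subspaces

$$e^{\mathbf Fs_{aN}}J_{m+aN}\cdots e^{\mathbf Fs_1}J_{m+1}e^{\mathbf Fs_0}\mathcal Z_m,\qquad a=0,1,\dots,\quad s_k\in\mathbb R.$$

Apply Lemma 3 to $a$ blocks of type $m$ followed by blocks of type $m'$. The sampling instants and the time at which the error is read can be varied independently. Hence the vector of gaps between them ranges over an open set, and the error vanishes for all real gaps by analyticity. This proves $\Omega_{m'}\mathcal X_m=0$ for all $m$ and $m'$.

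Take a round robin in $\mathfrak J(h,\epsilon)$, and alter one gap slightly to make it nonresonant. It remains stable by continuity, although it need not belong to $\mathfrak J(h,\epsilon)$. Its transition matrix over one period, based at any time in stage $m$, preserves $\mathcal X_m$. By (F), its steady state in stage $m$ lies in $\mathcal X_m$. Thus $\Omega$ annihilates this steady state at all times, and Lemma 4 gives a model family with $S_i\preceq F_i$.

*Step 2: Showing that $\bar H\,\mathcal U=\{0\}$.* For $\phi\in\Omega$, write $\phi_j=\bar\phi_jQ_j$ and define

$$\phi^\flat=(\bar\phi_1\Gamma_1,\dots,\bar\phi_N\Gamma_N).$$

This is a linear function of $(\phi_1,\dots,\phi_N)$. By (14),

$$\phi_0+\phi^\flat\Pi=0,\qquad (\phi\mathbf F)^\flat=\phi^\flat S. \tag{19}$$

If $\phi\in\Omega_i$, then $\phi(J_i-I)\in\Omega$ by (18). By (13) and (19), the row $(\phi(J_i-I))^\flat$ lies in the row space of $R_i$.

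Fix $v\in\mathcal U$, $\phi\in\Omega_m$, and a time $t$ in stage $m$. Extend the round robin periodically to negative times, and let $\Phi(t,s)$ be its transition matrix. By (18), the row $\phi\Phi(t,s)$ belongs to $\Omega_i$ whenever $s\le t$ is in stage $i$. Consider

$$\beta(s)=(\phi\Phi(t,s))^\flat e^{S(s-t)}v .$$

This function is constant between samples by (19). It does not jump, since every $R_i$ annihilates $e^{S(s-t)}v$.

As $s\to-\infty$, the $z$-components of $\phi\Phi(t,s)$ decay exponentially, whereas $e^{S(s-t)}v$ grows at most polynomially. Hence $\phi^\flat v=\beta(t)=0$. Taking the rows of $E$ for $\phi$ gives $\bar Hv=0$.

*Step 3: The diagonalizable case.* Among the families satisfying (17), choose one for which $S$ has least size. Suppose that $\mathcal U$ has a nonzero projection $\mathcal U_j$ onto some block $j$.

Since $A$ is diagonalizable, so is $S$, and invariant subspaces have invariant complements. Compose a projection onto $\mathcal U_j$ with a right inverse of the map $\mathcal U\to\mathcal U_j$, choosing both to commute with the dynamics. This gives a matrix $\Theta$ with

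$$S\Theta=\Theta S_j,\qquad \operatorname{Im}\Theta\subseteq\mathcal U,$$

whose $j$-th block $\Theta_j$ is a nonzero projection.

Put $\Pi'=\Pi-\Theta\Pi_j$. Then $S\Pi'=\Pi'A$, $R\Pi'=R\Pi$ and $\bar H\Pi'=\bar H\Pi$. Restricting each $S_k$ and $\bar H_k$ to $\operatorname{Im}\Pi_k'$ gives a new model family. Every old check restricts to a new check, so the new unobservable subspace lies in $\mathcal U$. Thus (17) still holds.

But $\Pi_j'=(I-\Theta_j)\Pi_j$ has smaller rank than $\Pi_j$, and no block has grown. This contradicts minimality, so $\mathcal U=\{0\}$. $\square$

### E. Location and number of the models

For $\mathcal L\subseteq\mathcal V$, let $\mathcal K_{\mathcal L}$ be the largest $A$-invariant subspace annihilated by all $C_i$ with $i\in\mathcal L$. Let $\mathcal K'_{\mathcal L}$ be its largest $A$-invariant subspace annihilated by all $Y_i$ with $i\in\mathcal L$. The map $A_{\mathcal L}$ induced on $\mathcal K_{\mathcal L}/\mathcal K'_{\mathcal L}$ describes what the group must track but cannot observe.

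**Corollary 1.** Under Assumption 1, every solution on $\mathfrak J(h,\epsilon)$ or $\mathfrak S(h)$ satisfies

$$A_{\mathcal L}\preceq\operatorname{diag}(F_j:j\in\partial\mathcal L)\qquad\text{for all }\mathcal L\subseteq\mathcal V. \tag{20}$$

*Proof.* The class $\mathfrak S(h)$ contains $\mathfrak J(h/2,h/8)$, so Theorem 2 applies in both cases. Let

$$\mathcal K=\mathcal K_{\mathcal L}\cap\bigcap_{j\in\partial\mathcal L}\ker\Pi_j .$$

For $x\in\mathcal K$, put $v_j=\Pi_jx$ if some member of $\mathcal L$ hears $j$, and $v_j=0$ otherwise.

If $i\in\mathcal L$, then $R_iv=R_i\Pi x=-\Lambda_iC_ix=0$. If $i\notin\mathcal L$, then $v_j=0$ for all $j\in\bar{\mathcal N}_i$. Since $\mathcal K$ is $A$-invariant, $v\in\mathcal U$. By (17), $Y_ix=0$ for $i\in\mathcal L$, so $\mathcal K\subseteq\mathcal K'_{\mathcal L}$.

Thus $A_{\mathcal L}$ is a quotient of the map induced on $\mathcal K_{\mathcal L}/\mathcal K$. The matrices $\Pi_j$ embed the latter in $\operatorname{diag}(S_j:j\in\partial\mathcal L)$. $\square$

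**Remark 2.** Suppose that each link passes through a buffer that has its own clock and reads only the sender. Treat the buffers as agents, and let $\mathcal L$ consist of one original agent and its outgoing buffers. Then $\partial\mathcal L$ contains only buffers. If these are zero-order holds, (20) gives $A_{\mathcal L}=0$. Tracking a nonconstant unobserved mode therefore requires model-based holds, such as those of [23], whatever the orders of the other agents.

Now let $A$ have simple eigenvalues, with right and left eigenvectors satisfying $\psi_\lambda x_\lambda=1$. Define an undirected graph $\mathcal G_\lambda$ on $\mathcal V\cup\{0\}$ as follows.

- Two agents are adjacent if some agent hears both.
- Agent $j$ is adjacent to $0$ if it is heard by an agent $i$ with $C_ix_\lambda\ne0$.

The *Steiner number* $\mathrm{st}_\lambda$ is the least size of a set $\mathcal M\subseteq\mathcal V$ that contains $\{i:Y_ix_\lambda\ne0\}$ and for which $\mathcal M\cup\{0\}$ induces a connected subgraph. It is infinite if there is no such set.

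**Corollary 2.** Let Assumptions 1 and 2 hold, let $A$ have simple eigenvalues, and let all sensors be invariant. On each class $\mathfrak S(h)$ and each class $\mathfrak J(h,\epsilon)$, the least model order of a solution is

$$\sum_{\lambda\in\sigma(A)}\mathrm{st}_\lambda, \tag{21}$$

where an infinite value means that no solution exists. For sufficiently small $h$, the same formula holds for arbitrary sensors, provided that $C_ix_\lambda\ne0$ implies $Y_ix_\lambda\ne0$.

*Proof.* Up to changes of basis, a model family is determined by the sets $\mathcal M_\lambda=\{j:\Pi_jx_\lambda\ne0\}$. These can be any sets with $\mathcal M_{\bar\lambda}=\mathcal M_\lambda\supseteq\{i:Y_ix_\lambda\ne0\}$. The size of $S$ is $\sum_\lambda|\mathcal M_\lambda|$. The eigenvectors of $S$ for $\lambda$ have blocks $v_j=\alpha_j\Pi_jx_\lambda$.

Suppose that $Rv=0$. If $j,k\in\mathcal M_\lambda$ are adjacent, an agent hearing both can compare their copies of $\psi_\lambda x$. This check gives $\alpha_j=\alpha_k$.

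Suppose next that $i$ hears $j\in\mathcal M_\lambda$ and $C_ix_\lambda\ne0$. For an invariant sensor, $\psi_\lambda$ lies in the row space of $C_i$, so a check gives $\alpha_j=0$. Under the alternative hypothesis, the rows of $C_i$ lie in the row space of $\Pi_i$. A check then gives $\alpha_iC_ix_\lambda=0$, and again $\alpha_j=\alpha_i=0$. Hence $v=0$ if $\mathcal M_\lambda\cup\{0\}$ is connected.

If it is not connected, take $\alpha_j=1$ on a component that does not contain $0$, and $\alpha_j=0$ elsewhere. An agent hearing this component has $R_iv=-\Lambda_iC_ix_\lambda=0$. Every other agent hears only zero blocks of $v$.

By the Hautus test, the family is jointly verifiable exactly when all the sets $\mathcal M_\lambda\cup\{0\}$ are connected. Now apply Theorems 1 and 2 and Lemma 1, noting that $\mathfrak J(h,\epsilon)\subseteq\mathfrak S(2h)$. $\square$

For repeated eigenvalues we use the independent flow theorem [24] in the following form. Consider a digraph with integer or infinite arc capacities, a sink, and source vertices labeled by vectors. The largest number of linearly independent sources that can be joined to the sink by paths within the capacities is

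$$\min_{X\ni\text{ sink}}\big(\text{rank of the sources in }X+\text{capacity of the arcs entering }X\big).$$

**Corollary 3.** Let Assumptions 1 and 2 hold, let $A$ be diagonalizable with eigenspaces $\mathcal E_\lambda$, and let all sensors be invariant. Let $Y_1=I_n$ and $Y_i=0$ for $i\ne1$. Fix integers $c_j(\lambda)=c_j(\bar\lambda)\ge0$ with $c_1(\lambda)\ge\dim\mathcal E_\lambda$.

On either class of schedules, there is a solution in which each $\lambda\in\sigma(A)$ has geometric multiplicity at most $c_j(\lambda)$ in each $F_j$ if and only if

$$\sum_{j\in\partial\mathcal L}c_j(\lambda)\ge\dim(\mathcal E_\lambda\cap\mathcal K_{\mathcal L})\qquad\text{for all }\lambda\text{ and all }\mathcal L\ni1. \tag{22}$$

Here subspaces are complexified.

*Proof.* Necessity follows from Corollary 1.

For sufficiency, fix $\lambda$ and its spectral projector $P_\lambda$. Take a vertex for each agent, with vertex $1$ as the sink. For each $j$, add an arc $j^-\to j^+$ of capacity $c_j(\lambda)$. Whenever $i$ hears $j$, add arcs $i\to j^-$ and $j^+\to i$ of infinite capacity. Make each row of $C_iP_\lambda$ a source, joined to $i$ with infinite capacity.

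Let $X$ have finite entering capacity, and put $\mathcal L=X\cap\mathcal V$. Then $X$ contains all sources of $\mathcal L$, and the arc of each $j\in\partial\mathcal L$ enters $X$. These sources have rank $\dim\mathcal E_\lambda-\dim(\mathcal E_\lambda\cap\mathcal K_{\mathcal L})$. By (22), a basis of the left eigenspace can therefore be joined to the sink. Use the conjugate rows and the same paths for $\bar\lambda$.

Give agent $1$ the full model, and give each other agent $j$ the rows whose paths use its arc. Each row lies in the row space of its invariant sensor. Along its path, checks compare the first copy with the sensor, consecutive copies with each other, and the last copy with that of agent $1$. Hence $R$ is injective, and Theorem 1 and Lemma 1 apply. $\square$

### F. Application to the Jointly Observable Tracking Problem

As in [11], let agent $i$ control a plant

$$\dot\xi_i=A_i\xi_i+B_iu_i,\qquad e_i=P_i\xi_i+D_iu_i-Y_ix, \tag{23}$$

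with continuous access to $\xi_i$. We consider controllers for which the closed loop has the form (3), with $\xi_i$ included in $z_i$.

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that each $(A_i,B_i)$ is stabilizable and that

$$\begin{bmatrix}A_i-\lambda I&B_i\\P_i&D_i\end{bmatrix}$$

has full row rank for all $\lambda\in\sigma(A)$. If the closed loop solves Problem 1 on $\mathfrak S(h)$, its flow matrices contain a jointly verifiable model family. Conversely, for every such family and every locally admissible $h$, there are controllers solving the problem whose closed-loop flow matrices are similar to $\operatorname{diag}(S_i,F_i')$ with $F_i'$ Hurwitz.

*Proof.* Necessity is part 1 of Theorem 1.

For sufficiency, the rank condition guarantees solutions of the regulator equations [25]

$$X_iS_i=A_iX_i+B_iU_i,\qquad P_iX_i+D_iU_i=\bar H_i .$$

Use (7)–(8) and $u_i=K_i\xi_i+(U_i-K_iX_i)\eta_i$, with $A_i+B_iK_i$ Hurwitz. Then $\tilde\xi_i=\xi_i-X_i\Pi_ix$ satisfies

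$$\dot{\tilde\xi}_i=(A_i+B_iK_i)\tilde\xi_i+B_i(U_i-K_iX_i)\tilde\eta_i,$$

and $e_i$ is a linear function of $(\tilde\xi_i,\tilde\eta_i)$. Both variables decay exponentially. The flow matrix is block triangular, and its only new diagonal block is $A_i+B_iK_i$. $\square$

## IV. Examples

Let $A$ satisfy Assumption 1 and have simple eigenvalues. Agent $1$ measures the whole state, and no other agent has a sensor. One agent must track the whole state, and the others have no reference.

*A bidirectional path.* Let agent $N$ be the tracker on the path $1,\dots,N$. In $\mathcal G_\lambda$, agents at distance at most two are adjacent, and $0$ is adjacent to $1$ and $2$. The least model order is therefore $n\lceil N/2\rceil$, for every sampling bound. It is attained by placing a model at every second agent. The agents in between compare their neighbors.

*A directed ring.* Let agent $d$ be the tracker on $1\to2\to\cdots\to N\to1$. Consecutive agents are adjacent in $\mathcal G_\lambda$, and $0$ is adjacent to $1$ and $N$. The least model order is

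$$n\min\{d,\ N-d+1\}.$$

For $d>(N+1)/2$, the optimal models are at agents $d,\dots,N$. None of the agents that carry information from the sensor to the tracker contains a model.

*A common clock.* Return to the path, with the scalar system $\dot x=x$. Let all agents share the instants $t_k$, with intervals at most $h$. Agents $1,\dots,N-1$ can act as a shift register of zero-order holds, so that agent $N$ reads $x(t_{k-N+1})$ at time $t_k$. Agent $N$ stores its own past estimates in the same way and runs

$$\dot\eta=\eta-2\big(\eta(t_{k-N+1})-x(t_{k-N+1})\big),\qquad t\in[t_k,t_{k+1}).$$

After an initial transient, $\tilde\eta=\eta-x$ satisfies

$$|\dot{\tilde\eta}(t)+\tilde\eta(t)|\le6Nh\sup_{t-2Nh\le s\le t}|\tilde\eta(s)|.$$

Halanay's inequality gives exponential convergence when $6Nh<1$. Thus model order one suffices with an exactly common clock. With any positive jitter, Corollary 2 raises the minimum to $\lceil N/2\rceil$.

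## V. Conclusions

For linear agents with constant coefficients and independent aperiodic clocks, joint verifiability determines where internal models must be placed in a strongly connected network. Agents without a reference may need models, and this depends on which agents are heard together. For diagonalizable systems, arbitrarily small jitter already imposes the full requirement.

The results do not cover agents that use time stamps or clock-dependent gains. The design is computed centrally, and the order of its stable filters is not minimized and may be large. For nondiagonalizable systems under small jitter, we proved (17) and the cut condition (20), but not the necessity of joint verifiability.

## Appendix

*Proof of Lemma 2.* We interpolate a logarithm, a familiar device in strong stabilization [26]. Let

$$g_0(t)=\frac{e^{-t}I-e^{St}}{t}.$$

This function is smooth, and $g_0(0)=-(S+I)$. For large real $s$, its Laplace transform is $\log\big((sI-S)/(s+1)\big)$.

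Let $g=\chi g_0$, where $\chi$ is a smooth scalar function of compact support that equals one on $[0,D]$. Define

$$b_\pm=\sum_{k\ge1}\frac{(\pm g)^{*k}}{k!}.$$

Both series converge in the convolution algebra $L^1(e^tdt)$. Writing hats for Laplace transforms, we have $I+\hat b_\pm=e^{\pm\hat g}$.

We can write $b_+=g+g*a$ with $a\in L^1(e^tdt)$. Hence $b_+$ is absolutely continuous, $\dot b_+\in L^1(e^tdt)$, and $b_+(0)=-(S+I)$. Set

$$\kappa=-(\dot b_++b_+).$$

Convolutions on $[0,D]$ involve only values on $[0,D]$. On this interval, $b_+$ therefore agrees with the series formed from $g_0$. That series has transform $(sI-S)/(s+1)-I$, so it equals $-(S+I)e^{-t}$. Thus $\kappa=0$ on $[0,D]$.

Finally, $\hat\kappa=-(s+1)\hat b_+-(S+I)$, which gives

$$sI-S-\hat\kappa(s)=(s+1)e^{\hat g(s)}.$$

The resolvent $\Psi$ has transform $e^{-\hat g(s)}/(s+1)$. Hence

$$\Psi(t)=e^{-t}\Big(I+\int_0^te^{\tau}b_-(\tau)\,d\tau\Big),$$

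which is bounded by $ce^{-t}$. The solution formula is variation of constants. $\square$
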